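# Sharp Sample Complexity for Mixed Dimension Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed dimension embeddings give each block of users or items its own dimension. Ginart et al. proved that they recover a rank additive block matrix from $C\max_{ij}(r_{ij}/\Pi_{ij})\,n\log n$ entries, where block $(i,j)$ has rank $r_{ij}$ and popularity $\Pi_{ij}$. We give upper and lower bounds for every block matrix, without rank additivity or incoherence. They always agree up to a logarithmic factor. For incoherent matrices of bounded rank and fixed popularities, they agree in the leading constant. The threshold is then $\Delta^{-1}\log n$, where $\Delta$ is a popularity-weighted minimum distance, and we attain it in polynomial time when the blocks are well conditioned. For growing ranks, we give a convex method whose cost in each block is governed by the directions that more popular blocks have not already revealed. It can need polynomially fewer samples than completing the blocks separately.

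## I. Introduction

Recommendation data is unevenly distributed: some groups of users and items are observed far more often than others. Ginart, Naumov, Mudigere, Yang and Zou [1] proposed mixed dimension (MD) embeddings to exploit this skew. Their recovery theorem [1, Thm. IV.1] gives a lower bound for algorithms that ignore popularity, and shows that MD factorization succeeds when
$$N\ge C\max_{ij}\frac{r_{ij}}{\Pi_{ij}}\,n\log n .$$
It assumes incoherent, well-conditioned blocks whose ranks add up to the rank of the whole matrix.

That proof completes each block separately. Substituting the optimal single-matrix theorems of 2026 [2]–[4] gives the strongest bound of this kind, for blocks of size $n_i\times m_j$ and coherence $\mu$:
$$N\ge C\max_{ij}\frac{\mu r_{ij}\max(n_i,m_j)}{\Pi_{ij}}\log n. \tag{1}$$
However, a user has one embedding, which is shared by all blocks in that user's row. A rare block should not have to teach us what a popular block already has. We determine how many samples this sharing saves.

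Section III describes the layer and the parameters that govern its recovery. Section IV states the results. All proofs are in the Appendix.

**Summary of Contributions:**

**(1)** For every block matrix, we prove a lower bound against all algorithms and a nearly matching upper bound. The constants do not depend on the number, sizes, ranks or popularities of the blocks.

**(2)** In the asymptotic setting of [1] at bounded rank, with rank additivity removed, we find the exact threshold and reach it in polynomial time.

**(3)** For arbitrary ranks, we give a convex method that replaces $r_{ij}$ in (1) by a conditional rank, at an additive cost that does not scale with the block sizes.

## II. Background & Problem Formulation

Let $M\in\mathbb R^{n\times m}$, with $n\ge\max(m,2)$. Its rows are partitioned into known sets $I_i$ of sizes $n_i$, and its columns into known sets $J_j$ of sizes $m_j$. Let $n_{\min}$ be the smallest of these sizes. Write $M[A,B]$ for a submatrix, $M^{(ij)}=M[I_i,J_j]$, and $r_{ij}=\operatorname{rank}M^{(ij)}$. We assume that no block row or block column is zero. A *line* is a single row or column.

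**Definition: Block-wise Bernoulli sampling [1].** *Let $\Pi_{ij}>0$ sum to one. For $(a,b)\in I_i\times J_j$, put $\pi_{ab}=\Pi_{ij}/(n_im_j)$. The observed set $\Omega$ contains each entry independently with probability $\min(1,N\pi_{ab})$.*

A matrix *fits* if it equals $M$ on $\Omega$. We write $\pi(S)=\sum_{(a,b)\in S}\pi_{ab}$. For an orthogonal projection $P$, let $P^\perp=I-P$ and let $\lambda(P)$ be its largest diagonal entry. A $d$-dimensional subspace of $\mathbb R^h$ with projection $P$ has *coherence* $h\lambda(P)/d$. The letter $C$ denotes a sufficiently large absolute constant.

**Related Works.** For one uniformly sampled block, Candès and Tao [5] showed that order $\mu rn\log n$ entries can be necessary. Hariri [2], [4] and Yan et al. [3] proved that this order suffices. Yan et al. also prove uniqueness among rank-$r$ matrices under a support-based notion of coherence, by counting zero patterns [3, Thm. B.1]. For a single square block, this gives the $O(\tau\log n)$ consequence of Theorem IV.1 below. Garamvölgyi et al. [6] give the sharp uniqueness threshold for a generic matrix of fixed rank under uniform sampling.

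For non-uniform sampling, Chen et al. [7] require every entry's probability to dominate its row and column leverage scores. Xi et al. [8] bound entrywise errors under monotone probabilities, and Gunasekar et al. [9] complete collections of matrices with a joint low rank. Subspace side information is studied in [10]–[12], and nuclear norm penalties on the part outside a known subspace are discussed in [13]. To our knowledge, no earlier work determines the threshold when blocks share subspaces in an arbitrary pattern.

## III. The Mixed Dimension Layer

A pair of MD layers represents block $(i,j)$ as $W_iZ_{ij}V_j^T$. The matrices $W_i$ and $V_j$ hold the embeddings, and $Z_{ij}$ is the product of their projections into the base dimension. We leave the base dimension unrestricted, so the $Z_{ij}$ are arbitrary.

Let $\mathcal U_i\subseteq\mathbb R^{I_i}$ be the column space of block row $i$ of $M$. Let $\mathcal V_j\subseteq\mathbb R^{J_j}$ be the row space of block column $j$. The smallest embedding dimensions that represent $M$ are $d_i=\dim\mathcal U_i$ and $d'_j=\dim\mathcal V_j$. Layers of these dimensions represent exactly the set $\mathcal M$ of matrices whose block rows have ranks at most $d_i$ and whose block columns have ranks at most $d'_j$.

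**Definition: Local spaces.** *The local space of a row $a\in I_i$ is the row space of block row $i$, placed on the entries of row $a$. Columns are treated symmetrically. The local space of block $(i,j)$ is $\mathcal U_i\otimes\mathcal V_j$.*

These are the changes to $M$ caused by altering one embedding vector or one $Z_{ij}$. The support of a subspace is the union of the supports of its elements.

**Definition: Popularity-weighted distance and density.**
$$\Delta=\min_z\pi(\operatorname{supp}z),\qquad \tau=\max_{\mathcal K}\frac{\dim\mathcal K}{\pi(\operatorname{supp}\mathcal K)} .$$
*Here $z$ ranges over the nonzero elements of local spaces of lines, and $\mathcal K$ over the nonzero subspaces of all local spaces.*

A third parameter enters only through its logarithm. For a subspace $\mathcal U$, put $\ell(\mathcal U)=\max_{0\ne\mathcal K\subseteq\mathcal U}\dim\mathcal K/|\operatorname{supp}\mathcal K|$, with $\ell(0)=0$. Up to normalization, this is the support coherence of [3]. Taking traces shows that $\ell(\mathcal U)\le\lambda(P_{\mathcal U})$. Let $\ell$ be the largest of the $\ell(\mathcal U_i)$ and $\ell(\mathcal V_j)$, and set
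$$\Lambda=\max\Big\{\log n,\ n\ell,\ n^2\max\pi_{ab},\ \frac1{n^2\min\pi_{ab}}\Big\}.$$

For another matrix $X$, define $\tau(X)$ from its own local spaces. The **MD estimator** returns a matrix in $\mathcal M$ that fits and has the least $\tau(X)$. We do not claim that this search is efficient.

## IV. Theoretical Framework

### A. Recovery of an Arbitrary Block Matrix

**Theorem IV.1.** *Let $M$ and $\Pi$ be as in Section II, and put $p=N\max\pi_{ab}$.*

*(1) For every algorithm and every neighborhood of $M$, some $M'$ in that neighborhood is recovered with probability at most*
$$\min\Big\{\frac N\tau,\ \exp\big(-n_{\min}e^{-N\Delta/(1-p)}\big)\Big\},$$
*where the second term is omitted if $p\ge1$. The matrix $M'$ has the same $d_i,d'_j$ as $M$, and its parameters $\tau,\Delta^{-1},\Lambda$ are no larger.*

*(2) Fix $\epsilon\in(0,1)$. If*
$$N\ge(1+\epsilon)\frac{\log n}{\Delta}+C\tau\log\min(\Lambda,n), \tag{2}$$
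*then the MD estimator returns $M$ with probability $1-o(1)$ as $n\to\infty$, uniformly in $M$, $\Pi$ and the partitions.*

The necessary and sufficient sample sizes differ by a factor $O(\log\min(\Lambda,n))$. When $\tau\log\Lambda=o(\Delta^{-1}\log n)$, both are asymptotic to
$$N^*=\Delta^{-1}\log n .$$

The second bound in part (1) also applies to algorithms that know $\operatorname{rank}M$ and all $r_{ij}$. So does the first, whenever $\tau$ is attained on a line.

### B. The Exact Threshold in Polynomial Time

**Definition: Bounded regime.** *The matrix $\Pi$ is fixed and $n_{\min}=\Theta(n)$. The dimensions and coherences of all $\mathcal U_i,\mathcal V_j$, and the condition numbers of the nonzero blocks, are $O(1)$.*

This contains the setting of [1] at bounded rank, since rank additivity makes $\bigoplus_i\mathcal U_i$ and $\bigoplus_j\mathcal V_j$ the column and row spaces of $M$.

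**Theorem IV.2.** *Fix $\epsilon\in(0,1)$ and assume the bounded regime.*

*(1) If $N\le(1-\epsilon)N^*$, the bound in Theorem IV.1(1) tends to zero.*

*(2) If $N\ge(1+\epsilon)N^*$, then $M$ can be recovered with probability $1-o(1)$. If its entries are rationals of at most $\beta$ bits, a randomized algorithm does this exactly in time polynomial in $n$ and $\beta$. The algorithm is given $N$, $\beta$, the $r_{ij}$ and the constants of the regime.*

Two cases make the threshold explicit.

**Rank additive matrices.** Here the local space of a line is a direct sum over its blocks. Let $h_{ij}$ be the least support size of a nonzero vector in the row or column space of $M^{(ij)}$. Then
$$N^*=\max_{r_{ij}>0}\frac{n_im_j}{h_{ij}\Pi_{ij}}\log n .$$
Since $h_{ij}\ge\min(n_i,m_j)/(\mu r_{ij})$, this is at most the right side of (1) with $C=1$. For blocks in general position, $h_{ij}=\min(n_i,m_j)-r_{ij}+1$, and the factor $\mu r_{ij}$ disappears.

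**Embeddings in general position.** Suppose that any $d_i$ rows of $W_i$, and any $d'_j$ rows of $V_j$, are independent. Call a set $S$ of blocks in a block row or block column a *cut* if deleting it lowers the rank. Then
$$N^*\sim\max\Big\{\max_{i,\ \text{cuts }S}\frac{n_i}{\sum_{j\in S}\Pi_{ij}},\ \max_{j,\ \text{cuts }S}\frac{m_j}{\sum_{i\in S}\Pi_{ij}}\Big\}\log n .$$
Popularities add across a cut, much as rates do in Slepian–Wolf coding [14].

### C. Convex Recovery at Growing Rank

Order the blocks by decreasing popularity, breaking ties arbitrarily. For block $(i,j)$, let $P_0$ project onto the span of the columns of the earlier blocks in block row $i$. Let $Q_0$ project onto the span of the rows of the earlier blocks in block column $j$.

**Definition: Conditional rank.** *The residuals of block $(i,j)$ are $P_0^\perp M^{(ij)}$ and $M^{(ij)}Q_0^\perp$. Its conditional rank $s_{ij}\le r_{ij}$ is the larger of their ranks.*

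**Algorithm 1: Popularity-Ordered Completion.** Visit the blocks in order. Compute $P_0,Q_0$ from the blocks already completed. Complete the current block by minimizing
$$\|P_0^\perp X\|_*+\|XQ_0^\perp\|_*$$
over all $X$ that match its observed entries.

**Theorem IV.3.** *Let $\mu$ bound the coherences of all $\mathcal U_i,\mathcal V_j$ and of the row and column spaces of the nonzero residuals. Algorithm 1 returns $M$ with probability at least $1-n^{-8}$ if*
$$N\ge C\max_{ij}\frac{\mu s_{ij}\max(n_i,m_j)+\mu^2d_id'_j}{\Pi_{ij}}\log n. \tag{3}$$

The algorithm needs no ranks or tuning parameters, and (3) involves no condition number. Setting $P_0=Q_0=0$ in any chosen block replaces that block's term by its term in (1).

To compare (3) with the lower bound, suppose that each line meets at most $k$ blocks. The vectors $y^TM[I_i,\cdot]$ with $P_0y=0$ vanish on all earlier blocks, so their joint support in one row has popularity at most $k\Pi_{ij}/n_i$. With the same argument for columns, this gives $\tau\ge s_{ij}\min(n_i,m_j)/(k\Pi_{ij})$. Also $\tau\ge d_id'_j/\Pi_{ij}$. For bounded $\mu$, $k$ and aspect ratios, the right side of (3) is therefore $O(\tau\log n)$ on every instance. The logarithm is necessary in the worst case [5].

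**Four block example.** Take four $n/2\times n/2$ blocks, with $\mu=O(1)$ and $2\le r\le\sqrt n$. The diagonal blocks have rank $r$ and equal popularity. Each off-diagonal block has popularity $1/(4r)$ and rank $r+1$, and its column and row spaces contain those of the adjacent diagonal blocks. Completing the blocks separately needs $\Omega(r^2n)$ samples, by counting parameters. Here $s_{12}=s_{21}=1$, so Algorithm 1 needs only $O(rn\log n)$.

## V. Conclusion

The sample complexity of an MD layer is controlled by its local spaces. Learning the whole layer is nearly as easy as learning each embedding and each $Z_{ij}$ with everything else known. In the bounded regime this holds with the exact constant and in polynomial time. In general a logarithmic gap remains, and we do not know whether (2) can always be attained efficiently. We have not addressed the memory-limited regime of [1].

## Appendix: Theoretical Details

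Part A collects tools. Parts B–D prove Theorem IV.1, Part E proves Theorem IV.2, and Part F proves Theorem IV.3.

### A. Tools

An *information set* of a subspace $\mathcal L$ is a set of $\dim\mathcal L$ coordinates on which no nonzero element of $\mathcal L$ vanishes identically. Below, the $\varepsilon_x$ are independent uniform signs.

**(T1)** [15] Let $x\ge0$ satisfy $x(\operatorname{supp}\mathcal K)\ge\dim\mathcal K$ for every subspace $\mathcal K\subseteq\mathcal L$. Then some random information set contains each coordinate $s$ with probability at most $x_s$. This is Edmonds' description of the vectors that dominate a point of a matroid base polytope.

**(T2)** [16] A list of $g$ polynomials of degree at most $\delta$ in $v$ variables has at most $\binom{g\delta+v}{v}$ zero patterns.

**(T3)** [17, Thm. 4.12] For a bounded set $T$ and a convex increasing $\varphi\ge0$,
$$\mathbb E\,\varphi\Big(\tfrac12\sup_{t\in T}\Big|\sum_x\varepsilon_x|t_x|\Big|\Big)\le\mathbb E\,\varphi\Big(\sup_{t\in T}\Big|\sum_x\varepsilon_xt_x\Big|\Big).$$

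**(T4)** [18] If $G_x$ are fixed matrices with at most $n$ rows and columns, and $\|\sum G_xG_x^T\|,\|\sum G_x^TG_x\|\le v$, then $\Pr[\|\sum\varepsilon_xG_x\|\ge y]\le2ne^{-y^2/(2v)}$.

**(T5)** [19] Suppose a matrix with at most $n$ rows and columns has independent centered entries, bounded by one and of variance at most $q=\Omega(\log n/n)$. Its norm is $O(\sqrt{qn})$ with probability $1-o(1)$.

Put $D=\sum_id_i+\sum_jd'_j$. We have
$$D\le2\min(\Lambda,n),\qquad n_{\min}\ge\frac n\Lambda,\qquad n\le\frac1\Delta\le\tau\le\frac{\ell}{\min\pi_{ab}}\le\Lambda^2n. \tag{4}$$
The first two claims follow from $1\le d_i\le\ell n_i$, $1\le d'_j\le\ell m_j$ and $\ell\le1$. Some row has popularity at most $1/n$, so $\Delta\le1/n$. One-dimensional subspaces give $\tau\ge1/\Delta$. Finally, cut the coordinates of a local space into segments, on each of which it restricts into some $\mathcal U_i$ or $\mathcal V_j$. Summing over the segments gives $\dim\mathcal K\le\ell|\operatorname{supp}\mathcal K|$.

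A *pivot* is a pair $A=\bigcup A_i$, $B=\bigcup B_j$, where $A_i$ and $B_j$ are information sets of $\mathcal U_i$ and $\mathcal V_j$. For $a\in I_i$ and $b\in J_j$, define row vectors $w_a,v_b$ by $M[a,\cdot]=w_aM[A_i,\cdot]$ and $M[\cdot,b]=M[\cdot,B_j]v_b^T$. Then
$$M_{ab}=w_a\,M[A_i,B_j]\,v_b^T. \tag{5}$$
The columns in $B$ span all columns of $M$, so $M[A_i,B]$ has rank $d_i$. Hence $M[a,B]$ determines $w_a$. Likewise, $M[A,b]$ determines $v_b$.

### B. The Lower Bound

*Proof of Theorem IV.1(1).* Let $M'=M+H$, where $H$ is uniform on a small ball in a linear space $\mathcal K$ chosen below. If a nonzero element of $\mathcal K$ vanishes on $\Omega$, the conditional law of $M'$ given the data has no atoms, and the algorithm succeeds with probability zero. The average success probability is thus at most the probability that restriction to $\Omega$ is injective on $\mathcal K$.

First let $\mathcal K$ attain $\tau$. Injectivity requires at least $\dim\mathcal K$ observations in $\operatorname{supp}\mathcal K$. By Markov's inequality, this has probability at most $N/\tau$.

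Next let $z$ attain $\Delta$, say for a row in $I_i$. Let $\mathcal K$ consist of the matrices whose rows in $I_i$ are multiples of $z$ and whose other rows vanish. Each row in $I_i$ independently has no observation in $\operatorname{supp}z$ with probability at least $e^{-N\Delta/(1-p)}$. Injectivity requires that this happen for no row, which gives the second bound.

In both cases $H$ changes only one of the matrices $W_i,V_j,Z_{ij}$, so $M'\in\mathcal M$. On a small ball the dimensions $d_i,d'_j$ do not drop, and all the spaces involved vary continuously. For such a space $\mathcal L$ and a coordinate set $S$, the number $\dim\{z\in\mathcal L:\operatorname{supp}z\subseteq S\}$ therefore cannot increase. Hence $\tau$, $\Delta^{-1}$ and $\Lambda$ cannot increase. ∎

A small change of $W_i$ multiplies block row $i$ by a matrix near the identity. It preserves $\operatorname{rank}M$ and all $r_{ij}$, and changes coherences and condition numbers arbitrarily little. The same holds for $V_j$. If $M$ is rational, we may take $z$ rational and draw its multipliers independently from $h$ small rationals. The second bound then holds for rational $M'$ with an additive error $1/h$.

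### C. Counting the Competing Matrices

Let $\mathcal X=\{X\in\mathcal M:\tau(X)\le\tau\}$. An *error* of $X$ is an entry where it differs from $M$. Put $\rho(X)=\tau\,\pi(\operatorname{supp}(X-M))$. The next lemma plays the role of cut counting in Karger's sampling arguments [20]. Like [3], it uses (T2).

**Lemma 1.** *Every $X\in\mathcal X\setminus\{M\}$ has $\rho(X)\ge1/3$. For an integer $t\ge1$ and a set $G$ of at most $g$ entries, the number of sets $G\cap\operatorname{supp}(X-M)$ with $X\in\mathcal X$ and $\rho(X)\le t$ is at most*
$$8n^4\Big(3+\frac{D(n+g)}t\Big)^{30t}.$$

*Proof.* A *frame* of $Y\in\mathcal X$ consists of column sets $S_i$ and row sets $T_j$ such that $Y[I_i,S_i]$ and $Y[T_j,J_j]$ are bases of $\mathcal U_i(Y)$ and $\mathcal V_j(Y)$. Its *cells* are the positions in these submatrices. The admissible $S_i,T_j$ are exactly the information sets of the local spaces of lines. By (T1), some random frame of $Y$ contains each $(a,b)$ as a cell with probability at most $2\tau\pi_{ab}$.

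Also by (T1), every subspace $\mathcal U$ has a random information set with marginals at most $\ell(\mathcal U)$. Testing $\tau(Y)$ on tensor products of subspaces gives
$$\ell(\mathcal U_i(Y))\,\ell(\mathcal V_j(Y))\le\tau\pi_{ab}\qquad(a\in I_i,\ b\in J_j). \tag{6}$$

Suppose $\rho(X)<1/3$. Draw a frame and a pivot $(A,B)$ of $M$ from these laws, with $A$ and $B$ independent. The expected number of errors among the cells and $A\times B$ is at most $3\rho(X)<1$, so some outcome has none. The cells and the dimension bounds force $\mathcal U_i(X)=\mathcal U_i$ and $\mathcal V_j(X)=\mathcal V_j$. Each block of $X-M$ then lies in $\mathcal U_i\otimes\mathcal V_j$ and vanishes on $A_i\times B_j$. Thus $X=M$.

For the count, we give a short description of each $X$ with $\rho(X)\le t$.

*Repairing a frame.* By Carathéodory's theorem, we may assume that the random frame of $M$ takes at most $n^2+1$ values. One value has at most $2t$ errors among its cells. Delete from $S_i$ every column $b$ with an error in $I_i\times\{b\}$, and treat $T_j$ likewise. There are at most $4t$ deletions.

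What remains spans subspaces $\mathcal U_i^0\subseteq\mathcal U_i(X)$ and $\mathcal V_j^0\subseteq\mathcal V_j(X)$, of total codimension at most $4t$. These subspaces are determined by $M$, the chosen frame and the deletions. Some frame of $X$ also has at most $2t$ errors. Adding at most $4t$ of its members to what remains gives a frame $(S_i^1,T_j^1)$ of $X$ with at most $2t$ errors.

*Repairing a pivot.* Draw unions $A^0,B^0$ of information sets for the $\mathcal U_i^0,\mathcal V_j^0$, with marginals at most $\ell(\mathcal U_i^0),\ell(\mathcal V_j^0)$. Use laws that depend only on these subspaces and take at most $n+1$ values each. Draw a pivot $(A',B')$ of $X$ with marginals at most $\ell(\mathcal U_i(X)),\ell(\mathcal V_j(X))$. Take all four sets independent.

Since $\ell(\cdot)$ is monotone under inclusion, (6) shows that some outcome has at most $4t$ errors in $(A^0\cup A')\times(B^0\cup B')$. Extend $(A^0,B^0)$ to a pivot $(A^1,B^1)$ of $X$, using at most $4t$ members of $A'$ and $B'$.

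*Reconstruction.* We have
$$X^{(ij)}=X[I_i,S_i^1]\,X[A_i^1,S_i^1]^{-1}\,X[A_i^1,B_j^1]\,X[T_j^1,B_j^1]^{-1}\,X[T_j^1,J_j].$$
These formulas use at most $2nD$ entries, of which at most $6t$ are errors. Record the chosen frame of $M$ and the values of $A^0,B^0$, in at most $(n^2+1)(n+1)^2\le8n^4$ ways. Record also the deletions, the two sets of additions, and the error positions. Each of these four sets has at most $\binom{2nD+6t}{6t}$ possibilities.

Given the record, treat the erroneous values as variables. After clearing the two nonzero determinants, the condition $X_{ab}=M_{ab}$ is the vanishing of a polynomial of degree at most $d_i+d'_j+1\le2D$. By (T2), there are at most $\binom{2Dg+6t}{6t}$ patterns on $G$. Multiplying these bounds proves the lemma. ∎

### D. The Upper Bound

Put $\eta=\epsilon/8$, $\gamma=\epsilon/(4\log(1/\eta))$ and $L=\lceil\gamma\log n\rceil$. Put $s_0=cL/p$, where $c=e^{-24/\gamma}/(8e)$. A set of lines *spans* an entry if it contains both the row and the column of that entry.

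**Lemma 2.** *Assume (2) and $p\le1$. With probability $1-o(1)$, the following hold.*

*(a) In each line, after any set of at most $L$ observations is deleted, no nonzero element of the local space vanishes on all remaining observations.*

*(b) Every set of $s$ lines, with $1\le s\le s_0$, spans fewer than $sL/8$ observations.*

*Proof.* (a) Fix a line, and reveal its entries by independent Poisson clocks of rates $\pi_{ab}$. Consider the elements of its local space that vanish on all revealed entries. While this subspace has dimension $h\ge1$, its dimension drops at rate at least $\nu_h=\max(\Delta,h/\tau)$. The time $T$ at which it becomes zero is therefore dominated by a sum of independent exponentials of rates $\nu_h$. Hence
$$\mathbb Ee^{(1-\eta)\Delta T}\le\prod_{h\le D}\Big(1-\frac{(1-\eta)\Delta}{\nu_h}\Big)^{-1}\le(eD/\eta)^{2\tau\Delta}.$$
Here we bounded the factors with $h\le2\tau\Delta$ by $1/\eta$, and the others by $e^{2\tau\Delta/h}$.

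Now delete each actual observation independently with probability $\eta$. The remaining sample dominates the Poisson sample at time $(1-\eta)N$. If (a) fails for this line, an offending set is deleted with probability at least $\eta^L$. The failure probability is thus at most
$$\eta^{-L}(eD/\eta)^{2\tau\Delta}e^{-(1-\eta)^2N\Delta}.$$
We have $\eta^{-L}\le n^{\epsilon/4}/\eta$ and $(1-\eta)^2(1+\epsilon)\ge1+\epsilon/2$. For large $n$, (4) gives $eD/\eta\le\min(\Lambda,n)^2$, so the second term of (2) absorbs the middle factor. The bound is at most $n^{-1-\epsilon/4}/\eta$. Sum over the at most $2n$ lines.

(b) A union bound gives failure probability at most
$$\sum_{1\le s\le s_0}(2n)^s(8esp/L)^{sL/8}\le\sum_{s\ge1}(2n)^sn^{-3s}=o(1).\qquad∎$$

*Proof of Theorem IV.1(2).* It suffices to show that no $X\in\mathcal X\setminus\{M\}$ fits. This event is increasing in $\Omega$, so we may assume equality in (2).

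Suppose first that $\Lambda>n^{1/16}$. By Lemma 1 with $g=n^2$, there are $n^{O(t)}$ error sets with $\lceil\rho(X)\rceil=t$. Each has $\rho(X)\ge t/3$, so $\Omega$ misses it with probability at most $e^{-Nt/(3\tau)}\le n^{-Ct/48}$. The sum over $t\ge1$ is $o(1)$.

Now let $\Lambda\le n^{1/16}$. For large $n$, (4) gives $N\le\Lambda^4n$. Thus $p\le\Lambda^5/n\le1$ and $s_0\ge n/\Lambda^5$.

*Matrices with more than $n^2/\Lambda^7$ errors.* These have $\rho(X)\ge n/\Lambda^8\ge\sqrt n$. We use double sampling [21]. Let $\xi,\xi'$ be independent Poisson processes of intensity $N\pi$, coupled so that all points of $\xi$ lie in $\Omega$.

Suppose that $\xi$ misses the errors of such an $X$, and put $t=\lceil\rho(X)\rceil$. Given $\xi$, Chebyshev's inequality shows that $\xi'$ has at least $Nt/(4\tau)$ points on those errors with probability at least $1/2$.

Condition instead on $\xi+\xi'$, which has at most $4N$ points with probability $1-o(1)$. By Lemma 1, for each $t\ge n/\Lambda^8$ the error sets have $\Lambda^{O(t)}$ distinct intersections with its support. Each point belongs to $\xi'$ independently with probability $1/2$. The probability that some such $X$ fits is therefore at most
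$$o(1)+2\sum_{t\ge n/\Lambda^8}\Lambda^{O(t)}\,2^{-Nt/(4\tau)}=o(1),$$
because $N\ge C\tau\log\Lambda$.

*Matrices with at most $n^2/\Lambda^7$ errors.* Assume the conclusions of Lemma 2, and suppose that such an $X\ne M$ fits. Draw a pivot of $M$ with $A,B$ independent and with marginals at most $\ell\le\Lambda/n$. The expected number of errors in $A\times B$ is at most $\Lambda^{-5}\le1/4$. The number of errors in the rows $A$ plus the number in the columns $B$ has mean at most $2n/\Lambda^6\le s_0/4$. Fix an outcome where the first count is zero and the second is at most $s_0$.

Since $X[A,B]=M[A,B]$ and $X\in\mathcal M$, the pair $(A,B)$ is also a pivot of $X$. So $X$ has the form (5), with the same middle factors and with vectors $w'_a,v'_b$. Call a line *wrong* if its vector differs from that of $M$. A wrong row has an error in the columns $B$, and a wrong column has one in the rows $A$. The number $s$ of wrong lines thus satisfies $1\le s\le s_0$.

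For a wrong row $a\in I_i$, the vector $(w'_a-w_a)M[A_i,\cdot]$ is a nonzero element of its local space. It vanishes at every observation of that row outside the wrong columns. By Lemma 2(a), the row has more than $L$ observations in wrong columns. The same holds with rows and columns exchanged. The wrong lines therefore span more than $sL/2$ observations, contrary to Lemma 2(b). ∎

We can now verify the comparison after Theorem IV.1. If $\Lambda>n^{1/16}$, the right side of (2) is $O(\tau\log\min(\Lambda,n))$. Otherwise $n_{\min}\ge n/\Lambda\ge n^{15/16}$, and $p=o(1)$ for $N\le N^*$. Both $\tau$ and $N^*$ are then lower bounds up to constants. If $\tau\log\Lambda=o(N^*)$, then $\Lambda=n^{o(1)}$ by (4), and the second lower bound is $(1-o(1))N^*$.

### E. Reaching the Threshold Efficiently

*Proof of Theorem IV.2.* In the bounded regime, $\Lambda=\log n$ for large $n$, and (4) gives $n\le\Delta^{-1}\le\tau=O(n)$. Part (1) follows. Under the hypothesis of part (2), condition (2) holds with $\epsilon/2$ in place of $\epsilon$. It remains to give the algorithm.

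By thinning the sample, assume $N=\Theta(n\log n)$. Lemma 2 then applies with $s_0=\Omega(n)$. We first complete most of the matrix and then repair the rest, a plan also used in [22]. The first stage is a robust form of alternating minimization [23], and the second adapts expander decoding [24]. Constants in this proof depend on the regime and on $\epsilon$.

**Stage 1: most lines.** Fix a nonzero block $F=M^{(ij)}$, sampled at rate $q=\Theta(\log n/n)$. For a function $\phi$ on $J_j$, write
$$\operatorname{av}_a\phi=\frac1{qm_j}\sum_{b\in J_j:\,(a,b)\in\Omega}\phi(b),$$
and let $\bar\phi$ be its mean over $J_j$. Apply (T5) to the observation mask. With probability $1-o(1)$, simultaneously for all $\phi$,
$$\sum_{a\in I_i}(\operatorname{av}_a\phi-\bar\phi)^2=O(n/\log n)\,\|\phi\|_\infty^2. \tag{7}$$

Let $\hat F$ equal $F/q$ on $\Omega$ and zero elsewhere. By incoherence and (T5), $\|\hat F-F\|=O(\|F\|/\sqrt{\log n})$ with probability $1-o(1)$. We can therefore rescale so that $\|F\|=\Theta(n)$.

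Call a rank factorization $F=UY^T$ *$K$-regular* if all rows $u_a,y_b$ have norm at most $K$, and both factors have least singular value at least $\sqrt n/K$. For some constant $K\ge1$, the SVD gives a $(K/2)$-regular factorization with $Y^TY=m_jI$. We maintain the following invariant.

> There are a $K$-regular factorization and known vectors $\hat y_b$ of norm at most $2K$, such that $\|\hat y_b-y_b\|\le\sigma$ for all but $O(n/\log n)$ columns.

To start, scale the leading $r_{ij}$ right singular vectors of $\hat F$ by $\sqrt{m_j}$. By Wedin's sin Θ theorem, the resulting matrix is within squared Frobenius distance $O(n/\log n)$ of $Y$, after a common rotation of $U$ and $Y$. Replace its rows of norm above $2K$ by zero. The invariant then holds with $\sigma=\sigma_0$, for any small constant $\sigma_0$.

For an update, call the columns that satisfy the error bound *good*. For the analysis only, choose a square matrix $G$ to minimize $\sum_{b\text{ good}}\|z_b\|^2$, where $z_b=y_b-\hat y_bG^T$. The good vectors $\hat y_b$ have Gram matrix at least $nI/(2K^2)$. The normal equations give
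$$G=I+O(\sigma),\qquad z_b=O(\sigma)\ \text{ for good }b,\qquad\sum_{b\text{ good}}z_b^T\hat y_b=0.$$

Let $\psi$ be the Huber loss whose derivative is the identity clipped to $[-K'\sigma,K'\sigma]$. Define the convex function
$$f_a(x)=\operatorname{av}_a\big[\,b\mapsto\psi(F_{ab}-x\hat y_b^T)\,\big].$$
At $x=u_aG$, the residual in column $b$ is $u_az_b^T$. Choose the constant $K'$ so that all good residuals stay in the quadratic zone on the ball $\|x-u_aG\|\le\sigma$.

Apply (7) to the indicator of the bad columns. Apply it also to the coordinates of $\hat y_b^T\hat y_b$ and $\sigma^{-1}z_b^T\hat y_b$, both set to zero on bad columns. For any fixed small $\delta>0$, all but $O(n/(\delta^2\log n))$ rows then have these two properties:

- $\|\nabla f_a(u_aG)\|=O(\delta\sigma)$;
- $f_a$ is $\Omega(1)$-strongly convex on the ball above.

The constants in these properties do not depend on $\delta$ or $\sigma$. For small enough $\delta$, there is thus a constant $c'>0$ with $f_a(x)\ge f_a(u_aG)+c'\sigma^2$ whenever $\|x-u_aG\|=\sigma/2$. By convexity, the same holds at all greater distances.

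The algorithm minimizes $f_a$ over $\|x\|\le2K$ to accuracy $c'\sigma^2/2$, and calls the result $\hat u_a$. This convex problem takes polynomial time, and its answer needs $O(\log(1/\sigma))$ bits. For the rows above, $\|\hat u_a-u_aG\|\le\sigma/2$.

This is the invariant for $F^T=(YG^{-T})(UG)^T$, with $\sigma$ halved. The new bound on the number of exceptions uses only that the old number is $o(n)$, so it does not accumulate. Each update multiplies the regularity constant by $1+O(\sigma)$. For small $\sigma_0$, the product of these factors is at most two.

After $O(\beta+\log n)$ updates, $\hat u_a\hat y_b^T$ is accurate enough on good rows and columns to give the exact entry by undoing the scaling and applying rational reconstruction. Doing this in every nonzero block gives a matrix $\hat M$ that equals $M$ outside $O(n/\log n)$ unknown exceptional lines.

**Stage 2: all lines.** Draw $\lceil\log\log n\rceil$ uniform lines from each $I_i$ and each $J_j$. With probability $1-o(1)$, none is exceptional and they contain a pivot. Indeed, a nonzero subspace of $\mathcal U_i$ or $\mathcal V_j$ has support of size at least $1/\ell=\Omega(n)$, so each draw increases the rank with probability $\Omega(1)$ until it is full.

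The drawn rows and columns then meet in an exactly known submatrix, from which Gaussian elimination finds a pivot $(A,B)$. Solve for $w'_a$ from $\hat M[a,B]$ and for $v'_b$ from $\hat M[A,b]$, as after (5), using zero if there is no solution. Only $O(n/\log n)$ of these vectors are wrong.

Next, reset each $w'_a$ to a vector $w$ that satisfies as many as possible of the equations
$$w\,M[A_i,B_j]\,(v'_b)^T=M_{ab},\qquad(a,b)\in\Omega,$$
using observations from *all* blocks in its row. It suffices to try one solution of each subsystem with at most $d_i$ equations.

Suppose row $a$ has at most $L/2$ observations in wrong columns. Then $w_a$ violates at most $L/2$ equations, and so does the new $w'_a$. Hence $(w'_a-w_a)M[A_i,\cdot]$ vanishes on all but at most $L$ observations of the row. Lemma 2(a) gives $w'_a=w_a$.

Suppose there are $h$ wrong columns, with $1\le h\le s_0/2$. If $\lceil h/2\rceil$ rows were wrong after the update, these rows and columns would be at most $2h$ lines spanning more than $hL/4$ observations. This contradicts Lemma 2(b), so fewer than $h/2$ rows are wrong.

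Alternating between rows and columns removes all wrong vectors in $O(\log n)$ rounds. Bit lengths grow by at most a constant factor per round, so they remain polynomial. Finally, (5) gives $M$. ∎

### F. Convex Recovery

The next lemma obtains the single logarithm of [2], [3] for the more general spaces needed here. Its proof uses contraction, as in $\ell_1$ row sampling [25], and a leave-one-out step in the spirit of [26]. The weights are chosen to increase with the sample.

**Lemma 3.** *Consider matrices of a fixed shape with at most $n$ rows and columns. Let $\mathcal TH=\sum_{s=1}^3A_sHB_s$ be an orthogonal projection, where $A_s,B_s$ are orthogonal projections with $\lambda(A_s)\lambda(B_s)\le\theta$, and $\theta\ge n^{-2}$. Let $E$ have entries of absolute value at most $\theta$ and lines of squared norm at most $\theta$. Observe entries independently with probability $q$, where $C\theta\log n\le q\le1$.*

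*With probability at least $1-n^{-10}$, every nonzero $H$ that vanishes on the observations satisfies $|\langle E,H\rangle|<\|H-\mathcal TH\|_*$.*

*Proof.* Index entries by $\omega$. Put $c_0=6400$ and $\alpha=\theta\log n/q\le1/C$. Let $\xi,\xi'$ be independent arrays of independent Poisson($q$) variables, coupled so that the support of $\xi$ is observed. Put $\zeta=\xi+\xi'$.

For fixed weights $0\le x_\omega\le x_{\max}$, the Poisson moment generating function gives
$$\Pr\Big[\sum x_\omega\zeta_\omega>4q\sum x_\omega+25x_{\max}\log n\Big]\le n^{-25}. \tag{8}$$

*Weights.* Put $f_\omega=E_\omega^2+\theta^2/n$. Its entries are at most $2\theta^2$ and its line sums are at most $2\theta$. Define
$$K(\omega,\omega')=\frac{c_0\log n}{q^2}\mathcal T(\omega,\omega')^2,\qquad Z=\operatorname{diag}\zeta,\qquad u=\min\Big\{4\theta^2,\ \sum_{t\ge0}(KZ)^tf\Big\},$$
with the minimum taken entrywise. Then $u\ge f$, and $u$ is nondecreasing in $\zeta$.

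Since $\mathcal T$ is an orthogonal projection with diagonal at most $3\theta$, we have $\sum_{\omega'}\mathcal T(\omega,\omega')^2\le3\theta$ and $\mathcal T(\omega,\omega')^2\le9\theta^2$. Let $u^a\le u$ be the weights computed with row $a$ of $\zeta$ set to zero. They are independent of that row. By (8), outside an event of probability $2n^{-23}$, we have for all $\omega$ and $a$
$$\sum_{\omega'}K(\omega,\omega')\zeta_{\omega'}\le c_0(12\alpha+225\alpha^2)\le\tfrac12, \tag{9}$$
$$\sum_b\zeta_{ab}u^a_{ab}\le4q\sum_bu^a_{ab}+100\theta^2\log n, \tag{10}$$
together with the analogue of (10) for columns. Fix such a $\zeta$. By (9), the series converges, the cap has no effect, and $u=f+KZu$.

*Line sums.* Let $Z_a$ be the part of $Z$ on row $a$. Then
$$u-u^a=KZ(u-u^a)+KZ_au^a.$$
Since $K$ is symmetric, (9) gives $\|ZKx\|_1\le\|x\|_1/2$ for all $x$. Multiplying the last display by $Z$ therefore yields $\|Z(u-u^a)\|_1\le\|Z_au^a\|_1$. With (10), this gives
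$$S_a:=\sum_b\zeta_{ab}u_{ab}\le2\|Z_au^a\|_1\le8q\sum_bu_{ab}+200\alpha q\theta.$$

For every $(a',b')$,
$$\sum_b\mathcal T(ab,a'b')^2\le3\sum_sA_s(a,a')^2\lambda(B_s),$$
and the right side sums over $a'$ to at most $9\theta$. Writing $S=\max_aS_a$ and using $u=f+KZu$, we obtain $\sum_bu_{ab}\le2\theta+9c_0\alpha S/q$. Thus
$$S\le16q\theta+72c_0\alpha S+200\alpha q\theta,$$
so $S\le64q\theta$ for large $C$. The same bound holds for columns.

*Symmetrization.* Define
$$\|H\|_\zeta=\|H-\mathcal TH\|_*+\sum_\omega\sqrt{u_\omega}|H_\omega|,\qquad\Phi(H)=\frac1q\sum_\omega(\xi'_\omega-\xi_\omega)\sqrt{u_\omega}|H_\omega|.$$
Given $\zeta$, its points are assigned to $\xi$ or $\xi'$ by independent uniform signs. Let $G_\omega=(\xi'_\omega-\xi_\omega)\sqrt{u_\omega}/q$. Since $\langle G,H\rangle=\langle G,H-\mathcal TH\rangle+\langle\mathcal TG,H\rangle$,
$$\Psi:=\sup_{\|H\|_\zeta\le1}|\langle G,H\rangle|\le\max\Big\{\|G\|,\ \max_\omega\frac{|(\mathcal TG)_\omega|}{\sqrt{u_\omega}}\Big\}.$$

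The line sums bound the variance parameter of $G$ in (T4) by $64\theta/q\le1/(c_0\log n)$. Each $(\mathcal TG)_\omega$ is a Rademacher sum of variance $(KZu)_\omega/(c_0\log n)\le u_\omega/(c_0\log n)$. By (T4) and Hoeffding's inequality,
$$\Pr[\Psi\ge y\mid\zeta]\le4n^{2-c_0y^2/2},\qquad\text{so}\qquad\mathbb E\big[n^{c_0\Psi^2/4}\mid\zeta\big]\le5n^2.$$
Apply (T3) with $\varphi(y)=n^{c_0y^2/4}$, followed by Markov's inequality. Except with conditional probability $5n^{2-c_0/256}=5n^{-23}$,
$$\Phi(H)\le\tfrac14\|H\|_\zeta\quad\text{for all }H. \tag{11}$$
The event $\mathcal B$ that (11) fails thus has unconditional probability at most $7n^{-23}\le n^{-20}$.

*Averaging out $\xi'$.* With probability at least $1-n^{-10}$, we have $\Pr[\mathcal B\mid\xi]\le n^{-10}$. Fix such a $\xi$ and any nonzero $H$ that vanishes on its support. Write $\mathbb E'$ for expectation over $\xi'$, and put
$$R=\mathbb E'\sum_\omega\sqrt{u_\omega}|H_\omega|\ \ge\ \sum_\omega\sqrt{f_\omega}|H_\omega|\ >\ |\langle E,H\rangle|.$$

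The Poisson identity $\mathbb E'[\xi'_\omega g(\xi')]=q\,\mathbb E'g(\xi'+\mathbf 1_\omega)$ and the monotonicity of $u$ give $\mathbb E'\Phi(H)\ge R$.

On $\mathcal B$, use $\sqrt{u_\omega}\le2\sqrt{nf_\omega}$ and $\mathbb E'[\xi'_\omega\mathbf 1_{\mathcal B}]\le\sqrt{2q}\,n^{-5}$. Since $q\ge n^{-2}$, these give $\mathbb E'[\Phi(H)\mathbf 1_{\mathcal B}]\le R/4$. Off $\mathcal B$, use (11). Altogether,
$$R\le\tfrac14\big(\|H-\mathcal TH\|_*+R\big)+\tfrac14R.$$
Hence $|\langle E,H\rangle|<R\le\frac12\|H-\mathcal TH\|_*$. ∎

*Proof of Theorem IV.3.* Fix a block $F=M^{(ij)}$ and the true, nonrandom projections $P_0,Q_0$. Define four more projections:

- $P$, onto the sum of the range of $P_0$ and the column space of $F$;
- $Q$, onto the sum of the range of $Q_0$ and the row space of $F$;
- $Q_1$, onto the row space of $P_0^\perp F$;
- $P_2$, onto the column space of $FQ_0^\perp$.

Since $P_2\preceq P$, the three terms of
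$$\mathcal TH=P^\perp HQ_1+PHQ+P_2HQ^\perp$$
are mutually orthogonal projections, and
$$H-\mathcal TH=P^\perp HQ_1^\perp+PP_2^\perp HQ^\perp.$$

Let $E$ be the sum of the polar factors of the two residuals, and let $\Gamma$ be the objective in Algorithm 1. The column space of $P_0^\perp F$ has projection $P-P_0$, and the row space of $FQ_0^\perp$ has projection $Q-Q_0$. The subgradient inequality for the nuclear norm, applied to each residual, gives
$$\begin{aligned}\Gamma(F+H)-\Gamma(F)&\ge\langle E,H\rangle+\|P^\perp HQ_1^\perp\|_*+\|P_2^\perp HQ^\perp\|_*\\&\ge\langle E,H\rangle+\|H-\mathcal TH\|_*.\end{aligned}$$

Put $\theta_0=\mu s_{ij}/\min(n_i,m_j)$. Each polar factor has absolute entries and squared line norms at most $\theta_0$. Also $\lambda(Q_1),\lambda(P_2)\le\theta_0$. The ranges of $P$ and $Q$ lie in $\mathcal U_i$ and $\mathcal V_j$. So $\mathcal T$ and $E$ meet the hypotheses of Lemma 3 with
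$$\theta=4\theta_0+\frac{\mu^2d_id'_j}{n_im_j}.$$
If $P_0=Q_0=0$ and $F\ne0$, then $\lambda(P)\lambda(Q)\le\theta_0$ and the second term can be omitted, as remarked after the theorem.

By (3), the block is either fully observed or sampled at the rate required by Lemma 3. Thus $F$ is the unique minimizer with probability at least $1-n^{-10}$. A union bound over at most $n^2$ blocks makes this true for all blocks at once. By induction along the order, Algorithm 1 computes the true $P_0,Q_0$ at every step and returns $M$. ∎
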